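# Safe Decentralized Linear Bandits with Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ networked agents that solve a $d$-dimensional linear bandit under noise that is correlated across agents, and ask how much of the gain from collaboration survives. For every Gaussian noise covariance we determine the minimax regret, with and without an unknown linear safety constraint, up to logarithmic factors and an additive delay term. Without the constraint the whole gain survives: the rate $\tilde O(d\sqrt{NT})$ is attainable under arbitrary dependence. With the constraint a second term appears. It reflects how accurately the network can locate the safety boundary while holding some agents at the known safe action as a control group. If half of the noise variance is common to all agents, this term is of order $\min\{N\sqrt T,(NT)^{2/3}\}$. For fixed $d$ and $T\ge N^2$, no protocol then beats agents that never communicate by more than logarithmic factors. Finally, we give safe algorithms that do not know the dependence, one of which adapts to it.

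## 1 Introduction

In a stochastic linear bandit (LB), the expected reward is an unknown linear function of the action [LS20]. Amani and Thrampoulidis [AT20] considered $N$ agents that face the same LB and communicate over a graph. Their regret bound has leading term $\tilde O(d\sqrt{NT})$, a factor $\sqrt N$ below that of isolated agents. They obtained the same order when every action must satisfy an unknown linear constraint.

The noise assumption stated in [AT20] concerns only the marginal law of each noise term. The analysis uses more: each term must remain centered given the others that precede it, including those of other agents in the same round. This is doubtful in the motivating applications. Sensors share the weather, and the nodes of a power grid share its load. We therefore ask:

*How does the gain from collaboration depend on the correlation between the agents' noises, and is the answer the same with and without safety?*

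The two answers differ. Maximizing reward requires only *contrasts* between actions, and a shared disturbance cancels when two agents try two good actions simultaneously. Staying safe also requires the *level* of the constraint function. To cancel a shared disturbance from the level, some agents must play an action whose level is known, and that action earns little reward. We solve this trade-off for every covariance.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_K^2=v^\top Kv$. The indicator vector of $A\subseteq[N]$ is $\mathbf 1_A$, and $\mathbf 1=\mathbf 1_{[N]}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. The symbols $\tilde O,\tilde\Theta$ also hide logarithmic factors.

### 1.1 Problem formulation

**Decentralized Linear Bandit.** There are $N\ge2$ agents and a known convex compact subset $\mathcal D$ of the unit ball of $\mathbb R^d$. In round $t\in[T]$, agent $i$ plays $x_{i,t}\in\mathcal D$ and sees $y_{i,t}=\langle\theta_*,x_{i,t}\rangle+\eta_{i,t}$, where $\|\theta_*\|_2\le1$.

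**Communication Model.** The agents occupy the nodes of a known connected graph of diameter $\Delta$. After each round they may send $\mathrm{poly}(Nd)$ values to their neighbors. They share a random seed.

**Safety.** An action $x$ is safe if $\langle\mu_*,x\rangle\le c$, where $c$ is known, $\mu_*$ is unknown and $\|\mu_*\|_2\le1$. Agent $i$ also sees $z_{i,t}=\langle\mu_*,x_{i,t}\rangle+\zeta_{i,t}$. An action $x_0\in\mathcal D$ and the value $c_0=\langle\mu_*,x_0\rangle<c$ are known. The margin is $\tau=c-c_0$. We take $\tau\le2$, since otherwise all actions are safe.

**Noise.** The noises of round $t$ form vectors $\eta_t,\zeta_t\in\mathbb R^N$. The array of all noises does not depend on the actions and is independent of the seed.

**Goal.** The regret is $R_T=\sum_{i,t}\langle\theta_*,x_*-x_{i,t}\rangle$, where $x_*$ is the best safe action. An algorithm *achieves* $r$ if, with probability at least $1-\delta$, all its actions are safe and $R_T\le r$.

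Fix the graph, $d,T,\tau,\delta$ and a class of noise laws. The minimax regret $R^{\rm safe}$ is the infimum of the values $r$ that one algorithm achieves on all instances. We define $R^{\rm free}$ in the same way for the problem with no constraint and no measurements $z_{i,t}$.

All our lower bounds assume $\delta<1/4$, and those on $R^{\rm safe}$ assume $\tau\le1/4$. They hold even for a central controller that sees every past observation.

### 1.2 Contributions

**Every covariance.** We associate with each covariance matrix a concave function $\Phi$, its *information profile*. Up to logarithmic factors and an additive $N(d+\Delta)$, the value $\Phi(1)$ determines $R^{\rm free}$ (Theorem 1). To the same precision, $\Phi(1)$ and a fixed-point equation in $\Phi$ determine $R^{\rm safe}$ (Theorem 2).

**Safety can remove the gain from collaboration.** Under a common shock, $R^{\rm free}$ keeps the order $\sqrt{NT}$, while $R^{\rm safe}$ has the order $\min\{N\sqrt T,(NT)^{2/3}\}$. When $c_0=0$, the obstruction is present at essentially every instance whose constraint binds (Theorem 3).

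**Unknown dependence.** We find the minimax rate when only the marginals of the noise are restricted. For i.i.d. rounds, we give one algorithm that is safe under every dependence between agents. For $T\ge N$, it matches the known-covariance rate whenever each agent has a substantial private noise component (Theorem 4).

### 1.3 Related works

**Decentralized Bandits.** Cooperation on graphs is studied for finitely many arms in [MKR19, BLM24] and for LBs in [AT20, ALGY23]. Constrained versions appear in [AT20, AOML24]. To our knowledge, the gains in these works all come from averaging independent or conditionally centered noises. In [CCDJ17], agents that pull the same arm receive the same reward. That noise is attached to arms, whereas ours is attached to agents.

**Safe Bandits.** The constraint model comes from [AAT19, MAAT19, PGBJ20]. Shrinking actions toward $x_0$ is standard there, and [HTA24] combines it with phased elimination. A $T^{2/3}$ upper bound occurs in [AAT19], in a model without constraint measurements. The exponent $2/3$ is familiar from partial monitoring, where informative actions are costly [CLS06].

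**Shared and Correlated Noise.** Semiparametric bandits remove an arbitrary reward shift by randomization [GTMK17, KWS18], and [KKO25] does so with a design on differences from an anchor action. We use both ideas, and Theorem 1(b) is their natural multi-agent form. Untreated units serve as controls for a bandit in [FMPZ22]. Covariances between arms are exploited in [DP16], and treatment assignment as a quadratic maximization over subsets appears in [BFMS20]. We know of no earlier minimax rates in terms of the covariance between agents, and no earlier analysis of its effect on safety.

## 2 Decentralized Algorithms for Correlated Noise

This section develops the algorithm and treats the unconstrained problem. We consider three noise models.

**Assumption 1 (Known covariance).** A matrix $\Sigma\succ0$ is known. Conditionally on the noise of earlier rounds, $\mathbb E\,e^{\langle w,\eta_t\rangle}$ and $\mathbb E\,e^{\langle w,\zeta_t\rangle}$ are at most $e^{w^\top\Sigma w/2}$ for all $w\in\mathbb R^N$.

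The main example is *Gaussian noise with covariance $\Sigma$*, in which all the vectors $\eta_t,\zeta_t$ are independent with law $\mathcal N(0,\Sigma)$.

**Assumption 2 (Marginals only).** Each $\eta_{i,t}$ and $\zeta_{i,t}$ is centered and $\sigma$-subGaussian, with $\sigma>0$ known. The joint law, across agents and across rounds, is arbitrary.

**Assumption 3 (Independent rounds).** Assumption 2 holds, and the pairs $(\eta_t,\zeta_t)$ are i.i.d. over $t$. Here $\Sigma$ denotes the unknown covariance of $\zeta_t$.

For $\Sigma\succ0$, let $K=\Sigma^{-1}$ and $J(A)=\|\mathbf 1_A\|_K^2$. This is the Fisher information about a shift applied to the agents in $A$ only. The **information profile** is
$$\Phi(p)=\max\big\{\mathbb E\,J(A):\ A\text{ a random subset of }[N],\ \ \mathbb E\,|[N]\setminus A|\le pN\big\},\qquad p\ge0 .$$
Thus $\Phi(p)$ is the most information that one round yields when, on average, at most a fraction $p$ of the agents serve as controls. In particular, $\Phi(0)=\mathbf 1^\top K\mathbf 1$ and $\Phi(1)=\max_AJ(A)$.

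When all $\Sigma_{ii}\le\sigma^2$, we define the effective number of agents
$$N_{\rm eff}=\sigma^2\,\mathbf 1^\top(\Sigma+\sigma^2I)^{-1}\mathbf 1\in[1/2,N].$$
It is at least $N/2$ for uncorrelated noise. We call such a $\Sigma$ *regular* if also $\Sigma\succeq\sigma^2I/2$.

**Lemma 1 (Information profile).**

1. $\Phi$ is positive, continuous, nondecreasing and concave. Each maximum is attained by a mixture of two sets.
2. If $u\in[0,1]^N$ has average entry $\bar u$, then $\|\mathbf 1-u\|_K^2\le\Phi(\bar u)$. If $u\in[-1,1]^N$, then $\|u\|_K^2\le4\Phi(1)$.
3. For $p\in[0,1]$ we have $\Phi(p)\ge(\Phi(0)+p\operatorname{tr}K)/4$. If $\Sigma$ is regular, then $\Phi(p)\asymp(N_{\rm eff}+pN)/\sigma^2$ on $[0,1]$.

In the unconstrained problem we set $\tau=2$ and let $x_0$ be any action. Throughout,
$$\iota=\lceil\log(20NT/(\tau\delta))\rceil,\qquad\kappa=\sigma/\tau .$$

### 2.1 Information-sharing protocol

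Each agent forwards every observation once, as soon as it has it. This takes $O(N)$ values per edge and round, and every observation reaches everyone within $\Delta$ rounds. Decisions use only the seed and data that have reached everyone. All agents therefore compute the same schedule.

The basic measurement takes two actions $x,x'$ and an accuracy $\alpha$. It estimates $\langle\theta_*,x-x'\rangle$ from the rewards. In the safe problem, the same formula applied to the $z_{i,t}$ estimates $\langle\mu_*,x-x'\rangle$. There are two implementations.

**Contrast$(x,x',\alpha)$, for known covariance.** Let $A$ maximize $J$, and put $w=K\mathbf 1_A/J(A)$. In a first round, $A$ plays $x$ and the other agents play $x'$. In a second round, all agents play $x'$. Record $w^\top(y_{\rm first}-y_{\rm second})$. Return the average over $\lceil4\iota/(\alpha^2\Phi(1))\rceil$ repetitions.

**Pairs$(x,x',\alpha)$, for unknown dependence.** Fix $\lfloor N/2\rfloor$ disjoint pairs of agents. In a *comparison*, a fresh fair coin decides which member of a pair plays $x$ and which plays $x'$. Record the observation at $x$ minus the observation at $x'$. Run
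$$M=\lceil32\sigma^2\iota^2/\alpha^2\rceil$$
comparisons, up to $\lfloor N/2\rfloor$ per round, and return their average. Agents not in a comparison play $x$. This takes at most $3M/N+1$ rounds.

### 2.2 Decentralized Contrast Elimination

A small number of contrasts determines all the others. The next lemma is a form of the volumetric spanners of [HK16], and we prove it by the exchange argument of [BMV23].

**Lemma 2 (Spanner).** Let $Z\subset\mathbb R^d$ be nonempty and compact. There are $g_1,\dots,g_{2d}\in Z$ and a linear map $b:\mathbb R^d\to\mathbb R^{2d}$ such that $g=\sum_jb_j(g)g_j$ and $\|b(g)\|_2\le1$ for all $g\in Z$.

Our algorithm, Decentralized Contrast Elimination (DCE), maintains a set $\mathcal C$ of candidates and plays from a copy of $\mathcal C$ shrunk toward $x_0$. Safe-DCE also executes Step 3, whose routine Level is defined in Section 3.

**Algorithm 1 (DCE and Safe-DCE).** The input is a target accuracy $\underline\epsilon\ge1/T$. Start with $\mathcal C=\mathcal D$ and $a=2/\tau$. Repeat the following phase until round $T$.

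1. Put $\epsilon=a/(1+a)$, $\pi(v)=x_0+(v-x_0)/(1+a)$ and $\mathcal X=\pi(\mathcal C)$. Pick $\bar x\in\mathcal X$. If $\epsilon\le\underline\epsilon$, all agents play $\bar x$ until the end.
2. Apply Lemma 2 to $\mathcal X-\bar x$. For $j\in[2d]$, call Contrast$(\bar x+g_j,\bar x,\tau\epsilon/(8\sqrt{2d}))$. Let $\hat r_j$ and $\hat s_j$ be its estimates of $\langle\theta_*,g_j\rangle$ and $\langle\mu_*,g_j\rangle$.
3. (Safe-DCE only.) Call Level to obtain an estimate $\hat m$ of $\langle\mu_*,\bar x-x_0\rangle$ with accuracy $\tau\epsilon/8$.
4. All agents play $\bar x$ for $\Delta$ rounds. They then form
$$\hat f(v)=(1+a)\langle b(\pi(v)-\bar x),\hat r\rangle,\qquad\hat h(v)=\frac{1+a}{\tau}\Big(\hat m+\langle b(\pi(v)-\bar x),\hat s\rangle\Big).$$
DCE uses $\hat h=0$.
5. Put $\mathcal C'=\{v\in\mathcal C:\hat h(v)\le1+a/4\}$. If $\mathcal C'$ is empty, play $x_0$ until the end. Otherwise replace $\mathcal C$ by $\{v\in\mathcal C':\hat f(v)\ge\max_{\mathcal C'}\hat f-3a/2\}$ and halve $a$.

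**Regret analysis.** A call is *accurate* if its errors are at most the requested accuracy. A phase is *exploring* if it continues past Step 1.

**Lemma 3 (Influence of estimation errors).** There are at most $2\iota$ exploring phases. If all calls in earlier phases were accurate, then every action in the current set $\mathcal X$ is safe and has instantaneous regret at most $6\epsilon$.

Lemmas 1–3 are proved in Appendix A. The upper bounds in the theorems are proved in Appendices B and C, which also specify $\underline\epsilon$. The lower bounds are proved in Appendix D.

**Theorem 1 (Regret without constraints).**

(a) Let $\rho=\min\{NT,\ dN\sqrt{T/\Phi(1)}\}$. Under Assumption 1, DCE achieves regret $\lesssim\iota^2\rho+\iota N(d+\Delta)$. For Gaussian noise with any covariance $\Sigma\succ0$, we have $R^{\rm free}\gtrsim\rho$.

(b) Under Assumption 2, DCE with Pairs in place of Contrast achieves regret $\lesssim\iota^3\sigma d\sqrt{NT}+\iota N(d+\Delta)$.

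If all $\Sigma_{ii}\le\sigma^2$, then $K_{ii}\ge1/\sigma^2$, and Lemma 1 gives $\Phi(1)\ge N/(4\sigma^2)$. Without constraints, independent noise is therefore the worst case.

## 3 Safe Decentralized Linear Bandits

Safety requires one more number per phase, the level $\langle\mu_*,\bar x-x_0\rangle$. Throughout this section, $\alpha=\tau\epsilon/8$ is the accuracy requested in Step 3.

### 3.1 Control groups for known covariance

A play of $x_0$ costs at most $2$, and the other plays of the phase cost at most $6\epsilon$. The network can thus afford to keep a fraction $\epsilon$ of its agents at $x_0$.

**Level.** Let the mixture that attains $\Phi(\epsilon)$ put weights $q_1,q_2$ on sets $A_1,A_2$, and let $n=2\iota/(\alpha^2\Phi(\epsilon))$. For $k=1,2$, spend $\lceil q_kn\rceil$ rounds with $A_k$ playing $\bar x$ and the other agents playing $x_0$. With $A(t)$ the set used in round $t$, return
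$$\hat m=\frac{\sum_t\mathbf 1_{A(t)}^\top K(z_t-c_0\mathbf 1)}{\sum_tJ(A(t))}.$$

The accuracies that $T$ rounds allow for the contrasts and for the level are
$$\epsilon_{\rm con}=\min\Big\{1,\frac d{\tau\sqrt{T\Phi(1)}}\Big\},\qquad\epsilon_{\rm lev}=\max\big\{\epsilon\in[0,1]:\ \tau^2\epsilon^2\,T\,\Phi(\epsilon)\le1\big\}.$$

**Theorem 2 (Minimax regret with safety).** Under Assumption 1, Safe-DCE achieves regret
$$\lesssim\iota^2NT(\epsilon_{\rm con}+\epsilon_{\rm lev})+\iota N(d+\Delta).$$
For Gaussian noise with any covariance $\Sigma\succ0$,
$$R^{\rm safe}\gtrsim NT(\epsilon_{\rm con}+\epsilon_{\rm lev}).$$

For regular $\Sigma$, Lemma 1 makes the rate explicit:
$$NT(\epsilon_{\rm con}+\epsilon_{\rm lev})\asymp\min\Big\{NT,\ \ \kappa d\sqrt{NT}+\min\big\{\kappa N\sqrt{T/N_{\rm eff}},\ (\kappa NT)^{2/3}\big\}\Big\}.\tag{1}$$
The inner minimum chooses between averaging the noise over time and paying for controls. It does not involve $d$.

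The level term is not confined to specially built instances. Suppose that $c_0=0$, and let $u(x)=1-\langle\mu_*,x\rangle/\tau$ be the relative slack of $x$. If the constraint lowers the optimal reward, Lagrangian duality (with Slater point $x_0$) gives a $\gamma>0$ such that
$$\langle\theta_*,x_*-x\rangle\ge\gamma\,u(x)\quad\text{for all }x\in\mathcal D.\tag{2}$$

**Theorem 3 (Every binding constraint).** Let the noise be Gaussian with covariance $\Sigma\succ0$. Take any instance that satisfies $c_0=0$, $\|\mu_*\|_2\le1/2$ and (2), and put $U=\max_{\mathcal D}u\ge1$. Suppose that for each $\beta\in[0,1]$, an algorithm is safe with probability at least $1-\delta$ when $\mu_*$ is replaced by $(1+\beta)\mu_*$. If it achieves $r$ on the given instance, then
$$r\ge\frac{\gamma}{4U}\,NT\epsilon_{\rm lev}.$$

### 3.2 Safe-DCE with unknown dependence

We now use Pairs in Step 2. Under Assumption 2, Level is simply Pairs$(\bar x,x_0,\alpha)$. Under Assumption 3, we first try to average the noise away with weights learned from the data. We resort to controls only when this attempt has used up a comparable regret budget.

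**Adaptive Level.** Run the following *trial* for $n=24\iota,48\iota,96\iota,\dots$

1. All agents play $\bar x$ for $3n+\Delta$ rounds. Let $z_1,\dots,z_{3n}\in\mathbb R^N$ be the measurements of the first $3n$ rounds.
2. With $\xi_k=(z_{2k}-z_{2k-1})/\sqrt2$ and $\lambda=80N\sigma^2\iota^2/n$, form $\hat Q=\frac1n\sum_{k=1}^n\xi_k\xi_k^\top+\lambda I$. Let $w$ minimize $w^\top\hat Qw$ subject to $\mathbf 1^\top w=1$, and let $V$ be the minimum.
3. If $64V\iota/n\le\alpha^2$, *accept*. Split the numbers $w^\top z_t-c_0$, $2n<t\le3n$, into $8\iota$ equal blocks, and return the median of the block means.
4. Otherwise, if $\epsilon Nn\ge M=\lceil32\sigma^2\iota^2/\alpha^2\rceil$, return the estimate of Pairs$(\bar x,x_0,\alpha)$. If not, go to the next trial.

**Theorem 4 (Regret with unknown dependence).**

(a) Under Assumption 2, Safe-DCE achieves regret
$$\lesssim\iota^3\Big[\kappa d\sqrt{NT}+(\kappa NT)^{2/3}+N(d+\Delta)\Big].$$
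For this class of noise laws and $\kappa NT\ge1$, we have $R^{\rm safe}\gtrsim\min\{NT,\ \kappa d\sqrt{NT}+(\kappa NT)^{2/3}\}$.

(b) Under Assumption 3, Safe-DCE with Adaptive Level achieves regret
$$\lesssim\iota^3\Big[\kappa d\sqrt{NT}+\min\Big\{\kappa N\sqrt{\tfrac{T+N}{N_{\rm eff}}},\ (\kappa NT)^{2/3}\Big\}+N(d+\Delta)\Big].$$

The algorithm in (b) knows only $\sigma$. For $T\ge N$ it nevertheless matches (1), up to logarithms and the delay term, for all regular covariances at once. For uncorrelated noise and $T\ge N$, its leading term is $\tilde O(\kappa d\sqrt{NT})$. Protection against correlation thus costs only logarithmic factors when there is none.

### 3.3 Comparison to state of the art

| Noise | $R^{\rm free}$ | $R^{\rm safe}$ |
|---|---|---|
| Independent (the case analyzed in [AT20]) | $\sigma d\sqrt{NT}$ | $\kappa d\sqrt{NT}$ |
| Gaussian, any known $\Sigma\succ0$ | $dN\sqrt{T/\Phi(1)}$ | $\tau^{-1}dN\sqrt{T/\Phi(1)}+NT\epsilon_{\rm lev}$ |
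| Assumption 3, worst case, $T\ge N$ | $\sigma d\sqrt{NT}$ | $\kappa d\sqrt{NT}+\min\{\kappa N\sqrt T,(\kappa NT)^{2/3}\}$ |
| Assumption 2, worst case, $\kappa NT\ge1$ | $\sigma d\sqrt{NT}$ | $\kappa d\sqrt{NT}+(\kappa NT)^{2/3}$ |

*Table 1: Minimax rates, capped at $NT$, without logarithmic factors and the delay term.*

**Leading term.** The last two rows show that the safe rate of [AT20] needs a restriction on the dependence between agents, whatever algorithm is used. Their unconstrained rate needs none.

**Delay term.** The delay term stated in [AT20] is $\tilde O(Sd)$, where $S\ge\Delta$ is the length of a consensus cycle. However, the proof of their Lemma 2 counts rounds, and each round contains $N$ plays. A term of order $N$ is in fact unavoidable, because the first round is played without data. With this factor restored their term is $\tilde O(NSd)$, and ours is no larger up to logarithms. We do not claim that ours is optimal.

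## 4 Examples

**Common shock.** Let $\Sigma=\frac{\sigma^2}2(I+\mathbf 1\mathbf 1^\top)$. This matrix is regular, and $N_{\rm eff}=2N/(N+3)$. Fix $d,\sigma,\tau,\delta$. On every connected graph, Theorem 2 gives
$$R^{\rm safe}=\tilde\Theta(N\sqrt T)\qquad\text{for }T\ge N^2 .$$
Agents that never communicate already attain this order. In contrast, $R^{\rm free}=\tilde\Theta(\sqrt{NT})$ for $T\ge N\Delta^2$. On graphs of logarithmic diameter there is also an earlier regime, $\sqrt N\le T\le N^2$, in which $R^{\rm safe}=\tilde\Theta((NT)^{2/3})$.

**Gaussian field on the network.** Let $K=L+\nu I$, where $L$ is the Laplacian of a $k$-regular graph and $0<\nu\le k$. Then $J(A)=\mathrm{cut}(A)+\nu|A|$, so for small $\nu$ the best contrast is run across a maximum cut. Lemma 1 and $\mathrm{cut}(A)\le k|[N]\setminus A|$ give $\Phi(p)\asymp N(\nu+kp)$. Below the cap $NT$, the unconstrained rate is $d\sqrt{NT/k}$ for every $\nu$. The level term is $\min\{\tau^{-1}\sqrt{NT/\nu},\ (NT/\tau)^{2/3}k^{-1/3}\}$.

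**Intermediate exponents.** Fix $s\in(0,1)$, let $N$ be even, and put
$$K=I/N+\sum_{j\le N/2}j^{s-1}(e_{2j-1}-e_{2j})(e_{2j-1}-e_{2j})^\top .$$
A control group of size $m$ splits at most $m$ of the pairs $\{2j-1,2j\}$, so $\Phi(p)$ has order $1+(pN)^s$. For $1\le\tau^2T\le N^2$, the level term has order $(N/\tau)^{2/(2+s)}\,T^{(1+s)/(2+s)}$. Every exponent between $1/2$ and $2/3$ therefore occurs.

## 5 Conclusion

Correlation between agents separates safe from unconstrained collaborative learning, and the information profile measures the separation for every covariance. Our results concern fixed decision sets and make no claim of computational efficiency. Indeed, computing $\Phi(1)$ exactly includes the maximum-cut problem. Efficient implementations, time-varying decision sets and the optimal delay term under correlation remain open.

## A Analysis of the elimination scheme

### A.1 Proof of Lemma 1

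(1) $\Phi(p)$ is the value of a linear program over a simplex, with one further constraint whose right side is $p$. Such a value is nondecreasing, concave and continuous in $p$. A basic optimal solution has at most two nonzero weights. Also $\Phi(0)=J([N])>0$.

(2) Exclude each $i$ from $A$ independently with probability $u_i$. Then $\mathbb E\mathbf 1_A=\mathbf 1-u$, and Jensen's inequality gives the first claim. In particular, $\|v\|_K^2\le\Phi(1)$ on $[0,1]^N$. The second claim follows by splitting $u$ into its positive and negative parts.

(3) Exclude each agent independently with probability $q=p/2$. Then
$$\mathbb EJ(A)=(1-q)^2\Phi(0)+q(1-q)\operatorname{tr}K\ge(\Phi(0)+p\operatorname{tr}K)/4.$$
Now let $\Sigma$ be regular. From $\Sigma\preceq\Sigma+\sigma^2I\preceq3\Sigma$ we get $N_{\rm eff}\le\sigma^2\Phi(0)\le3N_{\rm eff}$. Together with $K_{ii}\ge1/\Sigma_{ii}\ge1/\sigma^2$, this gives the lower estimate. For the upper estimate, $K\preceq2I/\sigma^2$ implies
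$$J(A)=\|\mathbf 1-\mathbf 1_{[N]\setminus A}\|_K^2\le2\Phi(0)+4|[N]\setminus A|/\sigma^2 .\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Work in the span of $Z$, which we may assume is nonzero. Choose $g_1,\dots,g_{2d}\in Z$, with repetitions allowed, to maximize $\det W$ for $W=\sum_jg_jg_j^\top$. Put $b_j(g)=g_j^\top W^{-1}g$. Then $g=\sum_jb_j(g)g_j$ and $\|b(g)\|_2^2=g^\top W^{-1}g$.

The numbers $\ell_j=g_j^\top W^{-1}g_j$ sum to at most $d$, so some $\ell_j\le1/2$. Replacing this $g_j$ by $g\in Z$ multiplies the determinant by
$$(1-\ell_j)(1+g^\top W^{-1}g)+(g_j^\top W^{-1}g)^2 .$$
This factor is at most $1$ by maximality. Hence $g^\top W^{-1}g\le1$. $\blacksquare$

### A.3 Proof of Lemma 3

An exploring phase has $a>\epsilon>1/T$. There are thus at most $1+\log_2(2T/\tau)\le2\iota$ of them.

Let $f(v)=\langle\theta_*,v-x_0\rangle$ and $h(v)=\langle\mu_*,v-x_0\rangle/\tau$, with $h=0$ in the unconstrained problem. An action is safe exactly when $h\le1$. Also $f_*:=f(x_*)\in[0,2]$. We show by induction that at the start of each phase
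$$x_*\in\mathcal C,\qquad h\le1+a\ \text{ on }\mathcal C,\qquad f\ge f_*-4a\ \text{ on }\mathcal C.\tag{3}$$
This holds initially, since $h\le2/\tau=a$ and $f_*-f\le2\le4a$.

Assume (3), and suppose the calls of the phase are accurate. We have $f=(1+a)f\circ\pi$, $h=(1+a)h\circ\pi$ and $(1+a)\epsilon=a$. The error vectors of $\hat r$ and $\hat s$ have Euclidean norm at most $\tau\epsilon/8$. Lemma 2 and the Cauchy–Schwarz inequality give, on $\mathcal C$,
$$|\hat f+(1+a)f(\bar x)-f|\le\tau a/8\le a/4,\qquad|\hat h-h|\le a/4 .$$
Hence $x_*\in\mathcal C'$, and $h\le1+a/2$ on $\mathcal C'$.

For $v\in\mathcal C'$, the point $x_0+(v-x_0)/(1+a/2)$ lies in $\mathcal D$ and is safe. So $f(v)\le(1+a/2)f_*\le f_*+a$, and $\hat f(v)-\hat f(x_*)\le3a/2$. Thus $x_*$ survives Step 5. Every survivor $v$ has $\hat f(v)\ge\hat f(x_*)-3a/2$, and so $f(v)\ge f_*-2a$. This is (3) with $a/2$ in place of $a$.

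Finally, for $v\in\mathcal C$, (3) gives $h(\pi(v))\le1$ and
$$f_*-f(\pi(v))\le\frac{af_*+4a}{1+a}\le6\epsilon.\qquad\blacksquare$$

## B Regret analysis for known covariance

We prove the upper bounds of Theorems 1(a) and 2.

**Accuracy of the calls.** The start, length and weights of a call are determined by earlier rounds. In Contrast, $w^\top\mathbf 1_A=1$ and $w^\top\Sigma w=1/\Phi(1)$. Each repetition therefore records the target plus $w^\top(\eta_{\rm first}-\eta_{\rm second})$, or the same expression in $\zeta$. By Assumption 1, the error of the average is conditionally subGaussian with variance proxy at most $\alpha^2/(2\iota)$.

In Level, $z_t-c_0\mathbf 1=\langle\mu_*,\bar x-x_0\rangle\mathbf 1_{A(t)}+\zeta_t$. The error has variance proxy
$$\frac1{\sum_tJ(A(t))}\le\frac1{n\Phi(\epsilon)}=\frac{\alpha^2}{2\iota}.$$
So each call is inaccurate with probability at most $4e^{-\iota}$. There are at most $T$ calls, and $e^{-\iota}\le\delta/(10NT)$. With probability at least $1-\delta$, all completed calls are accurate. Every action lies in $\mathcal X\cup\{x_0\}$, so Lemma 3 then gives safety.

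**Regret of a phase.** Step 2 lasts $\lesssim d+\iota d^2/(\tau^2\epsilon^2\Phi(1))$ rounds. Step 3 lasts at most $n+2$ rounds, where $n\asymp\iota/(\tau^2\epsilon^2\Phi(\epsilon))$. It contains at most $\epsilon Nn+2N$ control plays, each of regret at most $2$. By Lemma 3, an exploring phase costs
$$\lesssim\iota N\Big[\frac{d^2}{\tau^2\epsilon\,\Phi(1)}+\frac1{\tau^2\epsilon\,\Phi(\epsilon)}\Big]+N(d+\Delta).\tag{4}$$

**Completing the proof.** Take $\underline\epsilon=\epsilon_{\rm con}+\epsilon_{\rm lev}+1/T$. An exploring phase has $1>\epsilon>\underline\epsilon$. If one exists, then $\tau^2\epsilon_{\rm con}^2T\Phi(1)=d^2$ and, by continuity, $\tau^2\epsilon_{\rm lev}^2T\Phi(\epsilon_{\rm lev})=1$.

Both terms in the bracket of (4) decrease in $\epsilon$, so the bracket is at most $T(\epsilon_{\rm con}+\epsilon_{\rm lev})$. There are at most $2\iota$ exploring phases, and the remaining rounds cost at most $6\underline\epsilon NT$. This proves the upper bound of Theorem 2. For Theorem 1(a), omit Step 3 and $\epsilon_{\rm lev}$, and put $\tau=2$. $\blacksquare$

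## C Regret analysis for unknown dependence

Let $B=2\sigma\sqrt\iota$. By a union bound, all noise terms are at most $B$ in absolute value, except with probability $4NTe^{-2\iota}\le0.4\delta$.

### C.1 Upper bounds of Theorems 1(b) and 4(a)

The error of Pairs is $M^{-1}\sum_{k\le M}\pm D_k$. Here $D_k$ is the difference between the noises of the two agents in comparison $k$, and the signs are the coins. Condition on a noise array bounded by $B$ and on the coins used before the call. The signs are still independent and fair, and $|D_k|\le2B$.

By Hoeffding's inequality, each of the two estimates fails with probability at most $2e^{-M\alpha^2/(8B^2)}\le2e^{-\iota}$. Thus all completed calls are accurate with probability at least $1-\delta$, and Lemma 3 applies.

Step 2 makes $2d$ calls, each with $M\lesssim1+\iota^2\kappa^2d/\epsilon^2$. Steps 2 and 4 of a phase therefore cost
$$\lesssim\iota^2\kappa^2d^2/\epsilon+N(d+\Delta).\tag{5}$$
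Step 3 contains at most $3M+N$ plays, with $M\lesssim1+\iota^2\kappa^2/\epsilon^2$. It costs $\lesssim\iota^2\kappa^2/\epsilon^2+N$.

For Theorem 1(b), take $\underline\epsilon=\kappa d/\sqrt{NT}+1/T$. For Theorem 4(a), add $(\kappa^2/(NT))^{1/3}$ to this value. Summing over at most $2\iota$ phases and adding $6\underline\epsilon NT$ gives both bounds. $\blacksquare$

### C.2 Proof of Theorem 4(b)

**Lemma 4 (One trial).** Under Assumption 3, consider a trial that ends by round $T$. Conditionally on the past, the following hold with probability at least $1-3Ne^{-\iota}$. First, $\frac12\Sigma\preceq\hat Q\preceq\frac32(\Sigma+\lambda I)$. Second, if the trial accepts, its output is accurate.

*Proof.* The vectors $\xi_k$ are i.i.d. and centered, with covariance $\Sigma$ and $\sigma$-subGaussian coordinates. Let $\tilde\xi_k=\xi_k\mathbb 1\{\|\xi_k\|_\infty\le B\}$. Each truncation has probability at most $2Ne^{-2\iota}$. So $\tilde\xi_k=\xi_k$ for all $k$, except with probability $e^{-\iota}$.

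Let $\tilde\Sigma=\mathbb E\,\tilde\xi_k\tilde\xi_k^\top\preceq\Sigma$. A $\sigma$-subGaussian variable has fourth moment at most $16\sigma^4$. By the Cauchy–Schwarz inequality,
$$\|\Sigma-\tilde\Sigma\|\le(\mathbb E\|\xi_k\|_2^4)^{1/2}\sqrt{2N}\,e^{-\iota}\le4N\sigma^2\sqrt{2N}\,e^{-\iota}\le N\sigma^2/T\le\lambda .$$
Thus $Q=\tilde\Sigma+\lambda I$ satisfies $\Sigma\preceq Q\preceq\Sigma+\lambda I$.

We use the matrix Chernoff bound [Tro12, Theorem 1.1] in the following form. Let $Y_1,\dots,Y_n$ be independent positive semidefinite $N\times N$ matrices with mean $I$ and norm at most $R$. Then $\frac12I\preceq\frac1n\sum_kY_k\preceq\frac32I$, except with probability $2Ne^{-n/(10R)}$.

Apply it to $Y_k=Q^{-1/2}(\tilde\xi_k\tilde\xi_k^\top+\lambda I)Q^{-1/2}$, for which
$$\|Y_k\|\le1+NB^2/\lambda=1+n/(20\iota)\le n/(10\iota).$$
This proves the first claim, except with probability $(2N+1)e^{-\iota}$.

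Now condition on the first $2n$ rounds of the trial, and suppose the first claim holds. The numbers $w^\top z_t-c_0$, $2n<t\le3n$, are i.i.d. with mean $\langle\mu_*,\bar x-x_0\rangle$ and variance $w^\top\Sigma w\le2V$. By Chebyshev's inequality, a block mean errs by more than $8\sqrt{V\iota/n}$ with probability at most $1/4$. By Hoeffding's inequality, the probability that at least half of the $8\iota$ blocks do so is at most $e^{-\iota}$. Acceptance means that $8\sqrt{V\iota/n}\le\alpha$. $\blacksquare$

Take $\underline\epsilon=1/T$. There are at most $T$ trials and calls of Pairs in total. So with probability at least $1-0.4\delta-3NTe^{-\iota}\ge1-\delta$, every completed trial satisfies Lemma 4 and every completed call is accurate. We work on this event. All actions are then safe by Lemma 3.

**Length of Adaptive Level.** The minimum of $w^\top(\Sigma+\sigma^2I)w$ subject to $\mathbf 1^\top w=1$ equals $\sigma^2/N_{\rm eff}$. Lemma 4 therefore gives
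$$V\le\tfrac32\big(1+80N\iota^2/n\big)\,\sigma^2/N_{\rm eff}.$$
Hence a trial accepts whenever $n\ge n_*$, for some
$$n_*\asymp\frac{\iota\kappa^2}{N_{\rm eff}\,\epsilon^2}+\frac{\iota^{3/2}\kappa}{\epsilon}\sqrt{\frac N{N_{\rm eff}}} .$$

Let $\bar n$ be the size of the last trial that a call starts. If this is not its first trial, then the trial of size $\bar n/2$ neither accepted nor invoked Pairs. Therefore
$$\bar n\le24\iota+2\min\{n_*,\ M/(\epsilon N)\}.$$
The call starts at most $2\iota$ trials. If it invokes Pairs, then $M\le\epsilon N\bar n$. So it lasts $\lesssim\bar n+\iota\Delta$ rounds and has at most $\epsilon N\bar n$ control plays. Its regret is
$$\lesssim\iota N\Delta+\iota^2\min\Big\{\frac{\kappa^2N}{N_{\rm eff}\,\epsilon}+\kappa N\sqrt{\frac N{N_{\rm eff}}},\ \ \frac{\kappa^2}{\epsilon^2}\Big\}.\tag{6}$$

Control plays occur only after a completed trial with $\epsilon N\bar n\ge M$. Their number is thus at most $\epsilon N$ times the number of rounds already spent in the call. This remains true if the horizon interrupts the call.

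**Completing the proof.** Fix a threshold $e>0$, used only in the analysis. By the last observation and Lemma 3, the exploring phases with $\epsilon\le e$ cost at most $8eNT$ in total. The final, non-exploring phase costs at most $6N$.

Each of the at most $2\iota$ other phases costs at most the sum of (5) and (6), evaluated at $\epsilon=e$. The choices
$$e=\frac{\kappa d}{\sqrt{NT}}+\frac{\kappa}{\sqrt{TN_{\rm eff}}}\qquad\text{and}\qquad e=\frac{\kappa d}{\sqrt{NT}}+\Big(\frac{\kappa^2}{NT}\Big)^{1/3}$$
give the two branches of the minimum in the theorem. $\blacksquare$

## D Lower bounds

The *transcript* consists of the seed and all observations. We compute Kullback–Leibler divergences by the chain rule, using $\mathrm{KL}(\mathcal N(m,\Sigma),\mathcal N(m',\Sigma))=\frac12\|m-m'\|_K^2$.

### D.1 Proof of Theorem 3

Put $\beta=\epsilon_{\rm lev}/(2U)\in(0,1/2]$ and $p=\beta/2$. Let $P$ and $P'$ denote the laws under $\mu_*$ and $(1+\beta)\mu_*$. Both parameters are admissible, and both give $c_0=0$. Let $u_t=(u(x_{i,t}))_{i\in[N]}$, with average entry $\bar u_t$.

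Suppose, for a contradiction, that $r<\gamma pNT$. Define
$$I_t=\mathbb 1\Big\{u_s\ge0\text{ entrywise for all }s\le t,\ \text{ and }\sum_{s\le t}\bar u_s\le pT\Big\}.$$
By (2), $P(I_T=1)\ge1-\delta$. Under $P'$, a safe action has $u\ge\beta/(1+\beta)>p$, so $P'(I_T=1)\le\delta$.

Erase from the transcript the observations of each round with $I_t=0$. The indicator $I_t$ is a function of the erased transcript before round $t$. Indeed, if $I_{t-1}=1$, then nothing has been erased and the actions of round $t$ can be computed. Otherwise $I_t=0$. The two laws of the erased transcript therefore have total variation distance at least $1-2\delta>1/2$.

When $I_t=1$ we have $u_t\in[0,U]^N$, and Lemma 1 gives
$$\|\mathbf 1-u_t\|_K\le U\|\mathbf 1-u_t/U\|_K+(U-1)\|\mathbf 1\|_K\le2U\sqrt{\Phi(\bar u_t)} .$$
The rewards have the same conditional law under $P$ and $P'$. The conditional means of $z_t$ differ by $\beta\tau(\mathbf 1-u_t)$. Moreover, $\sum_tI_t\bar u_t\le pT$ always. Since $\Phi$ is positive, concave and nondecreasing, the divergence between the erased transcripts is
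$$\frac{\beta^2\tau^2}2\,\mathbb E_P\sum_tI_t\|\mathbf 1-u_t\|_K^2\ \le\ 2U^2\beta^2\tau^2\,\mathbb E_P\sum_t\Phi(I_t\bar u_t)\ \le\ \frac12\tau^2\epsilon_{\rm lev}^2T\,\Phi(p)\ \le\ \frac12 .$$
The last step uses $p\le\epsilon_{\rm lev}$. Pinsker's inequality now bounds the total variation distance by $1/2$, a contradiction. $\blacksquare$

### D.2 Lower bounds of Theorems 1(a) and 2

We use Assouad's lemma [Tsy09, Theorem 2.12] in the following form. Let $P_\omega$, $\omega\in\{\pm1\}^k$, be laws whose divergence is at most $1/8$ whenever the indices differ in one coordinate. Then every estimator of $\omega$ has expected Hamming error at least $3k/8$ for some $\omega$. Since $\delta<1/4$, this implies:

$(*)$ No estimator has Hamming error $H\le k/8$ with probability at least $1-\delta$ under every $P_\omega$.

**No constraint.** Put $k=d$ and $\epsilon=\min\{1,k/(8\sqrt{T\Phi(1)})\}$. Let $\mathcal D=\{v/\sqrt k:v\in[-1,1]^k\}$ and $\theta_\omega=\epsilon\omega/\sqrt k$.

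Flipping one sign changes the conditional mean of $y_t$ by $2\epsilon/k$ times a vector in $[-1,1]^N$. By Lemma 1, the divergence is at most $8T\epsilon^2\Phi(1)/k^2\le1/8$.

Let $\bar v$ be the average of $v$ over all $NT$ plays, and estimate $\omega$ by $\operatorname{sign}\bar v$. Then
$$R_T=NT\epsilon\,(1-\langle\omega,\bar v\rangle/k)\ge NT\epsilon H/k.$$
By $(*)$, $R^{\rm free}\ge NT\epsilon/8\gtrsim\rho$.

**Safety, contrast term.** Let $d\ge2$, $k=d-1$ and $\epsilon=\min\{1,k/(8\tau\sqrt{T\Phi(1)})\}$. Take $x_0=0$, $c=\tau$, $\theta_*=e_1$ and
$$\mathcal D=\Big\{\tfrac1{\sqrt2}\big(s,\,v/\sqrt k\big):0\le s\le1,\ v\in[-s,s]^k\Big\},\qquad\mu_\omega=\sqrt2\,\tau\,\big(2,\,-\epsilon\omega/\sqrt k\big).$$
Then $\|\mu_\omega\|_2\le\sqrt{10}\,\tau\le1$. Flipping one sign changes the conditional mean of $z_t$ by $2\tau\epsilon/k$ times a vector in $[-1,1]^N$. So the divergence is again at most $1/8$.

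An action is safe exactly when $2s-\epsilon\langle\omega,v\rangle/k\le1$. The optimal safe action has $s_*=1/(2-\epsilon)\in[1/2,1]$.

Let $(\bar s,\bar v)$ be the average over all plays, so that $R_T=NT(s_*-\bar s)/\sqrt2$. Estimate $\omega$ by $\operatorname{sign}\bar v$. If all plays are safe, then so is their average, and
$$2(s_*-\bar s)\ge(2-\epsilon)(s_*-\bar s)\ge\frac\epsilon k\sum_{j=1}^k(\bar s-\omega_j\bar v_j)\ge\frac{\epsilon\bar sH}k .$$
If also $s_*-\bar s\le\epsilon/64$, then $\bar s\ge1/4$ and $H\le k/8$. By $(*)$,
$$R^{\rm safe}\ge NT\epsilon/(64\sqrt2)\gtrsim NT\epsilon_{\rm con}.$$

**Safety, level term.** Consider the instance
$$\mathcal D=\{se_1:0\le s\le1\},\quad x_0=0,\quad c=\tau,\quad\theta_*=e_1,\quad\mu_*=2\tau e_1.\tag{7}$$
Here $u(se_1)=1-2s$ and $U=1$, and (2) holds with $\gamma=1/2$. Theorem 3 gives $R^{\rm safe}\ge NT\epsilon_{\rm lev}/8$.

For $d=1$ we have $\epsilon_{\rm con}\le\epsilon_{\rm lev}$, so this bound alone suffices. $\blacksquare$

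### D.3 Lower bound of Theorem 4(a)

Theorem 2 with $\Sigma=\sigma^2I$ gives $R^{\rm safe}\gtrsim\min\{NT,\kappa d\sqrt{NT}\}$.

For the other term, use instance (7) with $\eta_{i,t}=0$ and a persistent shock, $\zeta_{i,t}=\xi+\xi_{i,t}$. The variables $\xi$ and $\xi_{i,t}$ are independent with law $\mathcal N(0,\sigma^2/2)$, so Assumption 2 holds. Repeat the argument of Appendix D.1 with
$$\beta=\tfrac12\min\big\{1,(\kappa^2/(NT))^{1/3}\big\},\qquad p=\beta/2 .$$
Only the bound on the divergence changes.

Prepend to the erased transcript a variable $\xi'$, equal to $\xi$ under $P$ and to $\xi+\beta\tau$ under $P'$. Under $P$,
$$z_{i,t}=\tau(1-u(x_{i,t}))+\xi'+\xi_{i,t}.$$
Under $P'$, the same formula holds with the extra term $-\beta\tau\,u(x_{i,t})$. On rounds that are not erased, $0\le u(x_{i,t})\le1$. The divergence is therefore
$$\frac{\beta^2}{\kappa^2}\Big(1+\mathbb E_P\sum_{i,t}I_t\,u(x_{i,t})^2\Big)\le\frac{\beta^2}{\kappa^2}\Big(1+\frac{\beta NT}2\Big)\le\frac14+\frac1{16}<\frac12 .$$
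Here we used that $\kappa NT\ge1$ implies $\beta\le\kappa/2$. As in Appendix D.1, we conclude that
$$R^{\rm safe}\ge\gamma pNT=\tfrac18\min\{NT,(\kappa NT)^{2/3}\}.\qquad\blacksquare$$
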